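# Near-Minimax Optimality of Clipped-SGD for Convex Generalized-Smooth Losses with Locally Controlled Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

High-probability analyses of Clip-SGD under $(L_0,L_1)$-smoothness usually bound a moment of the noise at every point. This fails for basic losses with growing curvature, because their noise grows too. We assume that each sample loss is convex and generalized smooth, and that the noise is controlled only on a curve or at one point. Let $R$ bound the initial distance to a solution, and let $m=K/\ln(2/\delta)$ for $K$ samples and failure probability $\delta\le1/4$.

Suppose the losses are $(L_0,L_1)$-smooth, $L_1R\ge1$, and the $\alpha$-th moment of the noise, $\alpha\in(1,2]$, is at most $\sigma^\alpha$ along the gradient flow. After a polynomial burn-in, Clip-SGD with a warm-up has error $\mathcal O(L_0R^2/m+L_1R\cdot\sigma R/m^{1-1/\alpha})$. For large $L_1R$ and $K$, no method improves this by more than a factor $\mathcal O(\ln(L_1R))$. If the moment is bounded only at a solution, we find the minimax error for large $K$ up to absolute constants. The factor $L_1R$ then becomes $(e^{L_1R}-1)/(L_1R)$, and tuned Clip-SGD is optimal.

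The second result also covers curvature bounded by $L_0+L_1\|\nabla f\|^\rho$, $\rho\in[0,1]$. For nonnegative losses it needs only a bound on the optimal risk, because generalized smoothness itself gives the noise a moment of order $2-\rho$. The minimax rate is $m^{-(1-\rho)/(2-\rho)}$ for $\rho<1$, and no uniform rate exists for $\rho=1$.

## 1 Introduction

There are two standard reasons to clip stochastic gradients. Curvature may grow with the gradient norm, which is modeled by $(L_0,L_1)$-smoothness (Zhang et al., 2020a). Noise may be heavy-tailed, which is modeled by a finite moment of order $\alpha\in(1,2]$ (Zhang et al., 2020b).

Chezhegov et al. (2025) treated the two together for convex problems. For large $L_1R$, they proved that Clip-SGD has error

$$\tilde{\mathcal O}\Big(\frac{L_0R^2}{K}+L_1R\cdot\frac{\sigma R}{K^{1-1/\alpha}}\Big)\tag{1}$$

after a burn-in proportional to $1/\delta$. The bound avoids exponential factors, but its noise term carries the multiplier $L_1R$. Rudomanov et al. (2026b) later removed this multiplier with a two-stage method. This suggests that curvature growth and heavy tails are separate difficulties.

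Both results assume one moment bound that holds at every point. The losses that motivate generalized smoothness often violate it. For $f(x,\xi)=e^{\xi x}$ with a uniform random sign $\xi$, the noise has magnitude $\cosh x$. More seriously, a rare sample may be harmless along the path of the optimizer and very costly a short distance away. Noise measurements are taken along training runs, so they cannot exclude such samples. We therefore ask:

> *What accuracy is attainable under generalized smoothness when heavy-tailed noise is controlled only along the trajectory, only at the solution, or not at all?*

**Our contribution.** We answer this question for convex, generalized-smooth sample losses with known problem parameters. Our upper bounds are for Clip-SGD with one gradient per sample. Our lower bounds hold for all methods, even those that see each sampled loss in full.

- **Along the trajectory (Theorem 1).** For $(L_0,L_1)$-smooth losses with $L_1R\ge1$, a moment bound on the gradient-flow curve suffices for the rate (1). The moment bound may grow affinely with the gradient. The method uses a warm-up, and its burn-in is polynomial in $L_1R$ and logarithmic in $1/\delta$. For $L_1R\ge50$ and large $K$, every method pays a multiplier $\Omega(L_1R/\ln(L_1R))$. Thus (1) is nearly minimax in this model.
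- **At the solution (Theorem 2).** For curvature $L_0+L_1\|\nabla f\|^\rho$ and tail conditions between the first and second moments, one formula gives the minimax error up to absolute constants. The lower bound needs a condition that holds for large $K$ under any moment of order $\alpha>1$. For $\rho=1$, the multiplier is $(e^{L_1R}-1)/(L_1R)$.
- **No noise assumption (Corollary 1).** For nonnegative losses with bounded optimal risk, the smoothness exponent determines the tail exponent: $\alpha=2-\rho$. A uniform rate exists exactly when $\rho<1$.

Table 1 compares these results with earlier ones.

## 2 Preliminaries

**Notation.** The norm is Euclidean, $t_+=\max\{t,0\}$, and $\mathtt{clip}(g,\lambda)=\lambda g/\max\{\lambda,\|g\|\}$. The letter $C$ denotes absolute constants. Throughout, $\delta\in(0,1/4]$ and

$$\beta=\ln(2/\delta),\qquad m=K/\beta\ge1,\qquad M=L_1R.$$

**Problem.** We minimize $F(x)=\mathbb E f(x,\xi)$ over $\mathbb R^d$ from $K$ independent samples. We assume that $\mathbb E|f(x,\xi)|<\infty$ for all $x$, and that $F$ has a minimizer $x^*$ with $\|x_0-x^*\|\le R$. We write $F^*=F(x^*)$.

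Table 1: The multiplier of $\sigma R/K^{1-1/\alpha}$ under convexity and $(L_0,L_1)$-smoothness, for large $M$ and $K$. Logarithms are omitted in the first two rows.

| Reference | Convex and smooth | Moment bound holds | Multiplier | Lower bound |
|---|---|---|---|---|
| Chezhegov et al. (2025) | $F$ | everywhere | $M$ | none |
| El Bakkali El Kadi et al. (2026) | $F$ | everywhere | $M^{1-1/\alpha}$ | constant-parameter Clip-SGD |
| Rudomanov et al. (2026b) | $F$ | everywhere | $1$ | all methods |
| **Theorem 1** | each loss | along the flow | $M$ | all methods, up to $\ln M$ |
| **Theorem 2** | each loss | at $x^*$ | $(e^M-1)/M$ | all methods |

---

**Algorithm 1** Clip-SGD

1: **Input:** $x_0$, thresholds $\lambda_k$, stepsizes $\gamma_k$
2: **for** $k=0,\dots,K-1$ **do**
3: &nbsp;&nbsp;&nbsp; Draw $\xi_k$ and set $x_{k+1}=x_k-\gamma_k\,\mathtt{clip}(\nabla f(x_k,\xi_k),\lambda_k)$
4: **end for**

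---

**Assumptions.** Fix $L_0,L_1>0$ and $\rho\in[0,1]$, and let $\ell(s)=L_0+L_1s^\rho$.

**Assumption 1** (Convexity). *Each loss $f(\cdot,\xi)$ is convex and differentiable.*

It follows that $\nabla f(x,\xi)$ is integrable with mean $\nabla F(x)$.

**Assumption 2** (Generalized smoothness; Chen et al., 2023). *Each loss $\varphi=f(\cdot,\xi)$ satisfies, for all $x,x'$,*

$$\|\nabla\varphi(x)-\nabla\varphi(x')\|\le\sup_{u\in[x,x']}\ell(\|\nabla\varphi(u)\|)\,\|x-x'\|.$$

The case $\rho=1$ is $(L_0,L_1)$-smoothness. With bounded features, the exponential loss has $\rho=1$. The regression loss $|\langle c,x\rangle-b|^q$, $q\ge2$, has $\rho=(q-2)/(q-1)$.

We use one of two noise assumptions. The first concerns the gradient flow $\dot y(s)=-\nabla F(y(s))$, $y(0)=x_0$. This curve does not depend on the method and is unknown to it.

**Assumption 3** (Noise along the trajectory). *For some $\alpha\in(1,2]$, $\sigma>0$ and $\sigma_1\ge0$, and all $s\ge0$,*

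$$\big(\mathbb E\|\nabla f(y(s),\xi)-\nabla F(y(s))\|^\alpha\big)^{1/\alpha}\le\sigma+\sigma_1\|\nabla F(y(s))\|.$$

The example $e^{\xi x}$ satisfies this with $\sigma=\sigma_1=1$.

**Assumption 4** (Noise at the solution). *We have $\mathbb E\,\psi(\|\nabla f(x^*,\xi)\|)\le1$ for a given function $\psi$ with $\psi(0)=0$. On $(0,\infty)$, $\psi$ is positive, $\psi(s)/s$ is nondecreasing, and $\psi(s)/s^2$ is nonincreasing.*

The main example is $\psi(s)=(s/\sigma)^\alpha$.

**Growth profile.** For $\nu,t\ge0$, define $S_\nu$ and $H_\nu$ by

$$\int_\nu^{S_\nu(t)}\frac{ds}{\ell(s)}=t,\qquad H_\nu(t)=\int_0^tS_\nu(s)\,ds.$$

Thus $H_\nu(t)$ is the largest amount by which a loss with initial slope $\nu$ can rise over distance $t$. For $\rho=1$,

$$H_\nu(t)=\nu\,\frac{e^{L_1t}-1}{L_1}+L_0\,\frac{e^{L_1t}-1-L_1t}{L_1^2}.\tag{2}$$

**High-probability bounds.** An *estimator* is any randomized map from $K$ sampled loss functions to a point $\hat x$. The *minimax error* of a class of problems is the infimum of those $\varepsilon$ for which some estimator guarantees $\mathbb P\{F(\hat x)-F^*>\varepsilon\}\le\delta$ on the whole class.

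## 3 Related Work

**Uniformly bounded moments.** Gorbunov et al. (2020), Sadiev et al. (2023) and Nguyen et al. (2023) developed the high-probability theory of clipping under classical smoothness. Under $(L_0,L_1)$-smoothness, Gaash et al. (2025) treated light tails and Chezhegov et al. (2025) treated heavy tails. El Bakkali El Kadi et al. (2026) sharpened the analysis of Clip-SGD, and El Bakkali El Kadi and Gorbunov (2026) obtained acceleration. For $\delta$ not too small, Rudomanov et al. (2026b) proved that the optimal complexity is of order $\sqrt{L_0R^2/\varepsilon}+L_1R+(\sigma R/\varepsilon)^{\alpha/(\alpha-1)}\ln(1/\delta)$.

**State-dependent and local noise.** Lobanov et al. (2026) and Nekrasova et al. (2026) let the noise grow with the gradient or the optimality gap. Their conditions still constrain it throughout the region that the method may visit. For individually $L$-smooth convex losses, noise control at the optimum is known to suffice (Gower et al., 2019; Galli et al., 2026). Our lower bounds show that under $(L_0,L_1)$-smoothness, the set on which noise is controlled changes the leading term of the error.

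**Individually generalized-smooth losses.** Gorbunov et al. (2025) and Lobanov and Koloskova (2026) analyze stochastic gradient methods under interpolation. Tovmasyan et al. (2025) study stochastic proximal steps. Rudomanov et al. (2026a) nearly settle the complexity of convex finite sums, where every component can be inspected. Our hard instances use samples that the method never sees. Corollary 1 extends the optimistic rates of Srebro et al. (2010), which correspond to $\rho=0$.

**Techniques.** Comparing stochastic iterates with a flow is the classical ODE method (Benaïm, 1999). Ahn et al. (2022) study a related trade-off between accuracy and the variability of the output. Alimisis et al. (2025) connect warm-up with growing curvature. Our concentration argument uses an exponential supermartingale, as in Nguyen et al. (2023). Lower bounds based on rare events go back to Nemirovski and Yudin (1983); see also Devroye et al. (2016).

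## 4 Main Results

**Theorem 1** (Noise controlled along the trajectory). *Let $\rho=1$ and $M\ge1$. Put $\nu=\sigma m^{1/\alpha}$, $\Lambda=M+\ln m$ and $c_0=2\cdot10^5$.*

*(a) Suppose that Assumptions 1, 2 and 3 hold, $K$ is even, and*

$$m\ge\max\big\{(c_0M\Lambda)^2,\ (c_0\sigma_1M\Lambda)^{\alpha/(\alpha-1)}\big\}.\tag{3}$$

*Run Algorithm 1 with*

$$\lambda_k=32\Big(\nu+\frac{L_0}{L_1}\Big)e^{\Lambda(1-2k/K)_+},\qquad\gamma_k=\frac1{800\,\beta L_1\lambda_k}.$$

*Let $s_k=\sum_{j<k}\gamma_j$. With probability at least $1-\delta$, we have $\|x_k-y(s_k)\|\le1/(2L_1)$ for all $k\le K$, and*

$$F\Big(\frac2K\sum_{k=K/2}^{K-1}x_k\Big)-F^*\le C\Big(\frac{L_0R^2}m+M\,\frac{\sigma R}{m^{1-1/\alpha}}\Big).$$

*(b) Suppose that $m\ge M\ge50$ and $L_1\nu\le mL_0$. For every estimator there is a problem in $\mathbb R^2$ satisfying Assumptions 1, 2 and 3 with $\sigma_1=0$ on which, with probability greater than $\delta$,*

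$$F(\hat x)-F^*\ge\frac{M}{1024\ln M}\cdot\frac{\sigma R}{m^{1-1/\alpha}}.$$

For all large $K$, condition (3) holds and $L_0\le L_1\nu\le mL_0$. For $M\ge50$, the two bounds then differ by a factor $\mathcal O(\ln M)$.

*Proof sketch.* A one-step inequality (Lemma 2) compares an iterate with an anchor point and uses noise control only at the anchor. Convexity of each loss absorbs the additional noise at the iterate. We apply the inequality twice. With the moving anchor $y(s_k)$, it keeps the iterates near the flow. With the fixed anchor $x^*$, it gives the rate. The warm-up keeps the gradient along the flow far below the threshold.

For the lower bound, a rare loss forms a steep wall almost parallel to the descent direction. The flow slides along the wall, so the noise on the flow stays small. An estimator that has not sampled the wall does not know which way the flow is deflected. It must either stop early or risk crossing the wall. ∎

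**Theorem 2** (Noise controlled at the solution). *Let $\rho\in[0,1]$, and let $\nu>0$ solve $\psi(\nu)=m$.*

*(a) Suppose that Assumptions 1, 2 and 4 hold. Run Algorithm 1 with the constant parameters*

$$\lambda=\frac{6H_\nu(R/2)}R,\qquad\gamma=\frac{H_\nu(R)}{800\,\beta\lambda S_\nu(R)}.$$

*With probability at least $1-\delta$,*

$$F\Big(\frac1K\sum_{k=0}^{K-1}x_k\Big)-F^*\le C\,\frac{H_\nu(R)}m.$$

*(b) Let $\nu'=\min\{\nu,mL_0R\}$. For every estimator there is a problem in $\mathbb R$ satisfying Assumptions 1, 2 and 4 on which $F(\hat x)-F^*\ge H_{\nu'}(R)/(10m)$ with probability greater than $\delta$.*

*Hence, if $\nu\le mL_0R$, the minimax error is $\Theta(H_\nu(R)/m)$ with absolute constants.*

For $\rho=1$, $\psi(s)=(s/\sigma)^\alpha$ with $\alpha\in(1,2]$, and large $K$, formula (2) gives the minimax error

$$\Theta\Big(\frac{e^M-1-M}{M^2}\cdot\frac{L_0R^2}m+\frac{e^M-1}M\cdot\frac{\sigma R}{m^{1-1/\alpha}}\Big).\tag{4}$$

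*Proof sketch.* Confining the iterates to a ball of radius $2R$ would only give $H_\nu(2R)$, which can be exponentially larger than $H_\nu(R)$. We instead use a potential that is exponential in $\|x_k-x^*\|^2$. Its rate is matched to the logarithmic derivative of $H_\nu$ at $R$. The lower bound hides one extremal loss with probability of order $1/m$. ∎

**Corollary 1** (No noise assumption). *Consider nonnegative losses satisfying Assumptions 1 and 2.*

*(a) At every $x$, the norm $G=\|\nabla f(x,\xi)\|$ satisfies $\mathbb E[G^2/\ell(G)]\le4F(x)$. In particular, $\mathbb EG^{2-\rho}<\infty$. Conversely, every centered random vector $Z$ with $\mathbb E[\|Z\|^2/\ell(\|Z\|)]<\infty$ is the stochastic gradient at a minimizer of some such problem.*

*(b) Let $\rho<1$ and $\bar F>0$. On the class with $F^*\le\bar F$, for all large $K$, the minimax error is attained up to an absolute constant by Clip-SGD. Up to constants depending only on $\rho$, it equals*

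$$\frac{R\,(L_1\bar F)^{1/(2-\rho)}}{m^{(1-\rho)/(2-\rho)}}+R\sqrt{\frac{L_0\bar F}m}+\frac{L_0R^2+R\,(L_1R)^{1/(1-\rho)}}m.$$

*(c) Let $\rho=1$. On the same class, the minimax error is at least $\frac1{10}\min\{4\bar F,L_0R/L_1\}(e^M-1)$ for every $K\ge\beta$.*

## 5 Discussion of the Results

### 5.1 Comparison with Chezhegov et al. (2025)

**Assumptions.** The two models are incomparable. We require convexity and smoothness of each loss, but much less of the noise. Suppose a uniform moment bound is added to Assumptions 1 and 2 with $\rho=1$. Then $F$ is $(L_0+L_1\sigma,L_1)$-smooth, and the upper bound of Rudomanov et al. (2026b) applies. Within one class of losses, the multiplier is therefore $\mathcal O(1)$, nearly $M$, or of order $e^M/M$, depending only on where the noise is controlled.

**Strength of Assumption 3.** For nonnegative $(L_0,L_1)$-smooth losses, Corollary 1(a) and the Cauchy–Schwarz inequality give $\mathbb EG\le4L_1F(x_0)+2\sqrt{L_0F(x_0)}$ along the whole flow. A first-moment bound on the flow is thus automatic. Assumption 3 asks for some higher moment.

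**Role of the threshold.** In Theorem 1, the final threshold has order $\sigma m^{1/\alpha}+L_0/L_1$, and the maximal step length has order $1/(\beta L_1)$. Up to logarithms, these are the choices of Chezhegov et al. (2025). The threshold controls the clipping bias. The step length keeps the iterates within distance $1/L_1$ of the flow, where the moment bound remains informative.

### 5.2 Confidence, Acceleration and the Output Point

Both theorems depend on $\delta$ only through $\ln(2/\delta)$. Both return an average of iterates, so no function values are needed to select the output. When $\nu\le mL_0R$, the lower bound of Theorem 2 matches the entire upper bound, including the first term of (4). In that setting, momentum and data reuse cannot improve the worst-case error by more than a constant factor.

## 6 Conclusion

For convex $(L_0,L_1)$-smooth losses, the cost of heavy-tailed noise depends on where its moment is controlled. The multiplier is nearly $L_1R$ under control along the gradient flow, and it is exponential in $L_1R$ under control at the solution. For large $K$, Clip-SGD is nearly minimax in the first case and minimax in the second.

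Theorem 1 leaves a gap of $\ln(L_1R)$. We do not claim that its burn-in or its term $L_0R^2/m$ is optimal. All our parameter choices use known problem constants, and the numerical constants are not optimized. Adaptive tuning and nonconvex losses remain to be treated.

## A Notation and Auxiliary Facts

Table 2: Notation used in the proofs.

| Symbol | Meaning |
|---|---|
| $\eta$ | $1/(200\beta)$ |
| $\mathbb E_k$ | expectation given $\xi_0,\dots,\xi_{k-1}$ |
| $\operatorname{hub}(t)$ | $\min\{t^2,t\}$ |
| $\tau(s)$ | $\int_0^sdt/\ell(t)$ |
| $\phi(t)$ | $H_0(t_+)$ |

The function $\ell$ is nondecreasing, and $\ell(s)/s$ is nonincreasing. Both $S_\nu$ and $H_\nu$ increase with $\nu$, and $H_\nu(t)/t$ increases with $t$. For $c\ge1$, a change of variables and $\ell(cs)\le c\ell(s)$ give

$$S_{c\nu}\le cS_\nu,\qquad H_{c\nu}\le cH_\nu.\tag{5}$$

The next lemma collects known facts. Versions of (i)–(iii) appear in Li et al. (2023), Tyurin (2024) and Gorbunov et al. (2025). Part (iv) uses the hyperplane argument of Nesterov (2018, Section 3.2).

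**Lemma 1.** *Let $\varphi$ be convex and differentiable and satisfy Assumption 2. For points $x,u$, put*

$$z=x-u,\quad t=\|z\|,\quad a=\nabla\varphi(u),\quad\Delta=\nabla\varphi(x)-a,\quad B=\varphi(x)-\varphi(u)-\langle a,z\rangle.$$

*(i) $\|\Delta\|\le S_{\|a\|}(t)-\|a\|$ and $B\le H_{\|a\|}(t)$. For $\rho=1$, the first bound equals $(L_0/L_1+\|a\|)(e^{L_1t}-1)$.*

*(ii) $\|\Delta\|^2\le2\ell(\|a\|+\|\Delta\|)\langle\Delta,z\rangle$.*

*(iii) If $\varphi\ge0$, then $\|a\|^2\le4\ell(\|a\|)\varphi(u)$.*

*(iv) $B\le\langle\Delta,z\rangle$. If $\Delta\ne0$, then also $B\le\dfrac{\langle\Delta,z\rangle}{\|\Delta\|}\cdot\dfrac{H_{\|a\|}(t)}t$.*

*Proof.* (i) For a unit vector $n$, the function $D(s)=\|\nabla\varphi(u+sn)-a\|$ is locally Lipschitz and satisfies $D'\le\ell(\|a\|+D)$ almost everywhere. Hence $\int_{\|a\|}^{\|a\|+D(t)}ds/\ell(s)\le t$, which is the first bound. Integrating it along the segment gives the second.

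(ii) and (iii). For a vector $c$, let $L=\ell(\|a\|+\|a-c\|)$. By (i), at distance $s\le\|a-c\|/L$ from $u$ the gradient differs from $a$ by at most $Ls$. Moving from $u$ to $u-(a-c)/L$ therefore lowers $\varphi-\langle c,\cdot\rangle$ by at least $\|a-c\|^2/(2L)$.

For $c=\nabla\varphi(x)$, this function is minimized at $x$, so by convexity the decrease is at most $\langle\Delta,z\rangle$. This gives (ii). For $c=0$, the decrease is at most $\varphi(u)$, and $L\le2\ell(\|a\|)$. This gives (iii).

(iv) The first bound is convexity. The convex function $\tilde\varphi=\varphi-\varphi(u)-\langle a,\cdot-u\rangle$ has value $B$ and gradient $\Delta$ at $x$. Let $t'=\langle\Delta,z\rangle/\|\Delta\|\in[0,t]$ and $x'=u+t'\Delta/\|\Delta\|$. Since $\langle\Delta,x'-x\rangle=0$,

$$B\le\tilde\varphi(x')\le H_{\|a\|}(t')\le t'H_{\|a\|}(t)/t.\qquad∎$$

## B Missing Proofs

### B.1 Lemmas

**Lemma 2** (One step against an anchor). *Let Assumptions 1 and 2 hold. Fix points $x,u$ and positive numbers $\nu,\lambda,w,r,\omega$ such that*

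$$\|x-u\|\le r,\qquad\nu\le\lambda,\qquad w\le\min\Big\{r,\frac\lambda{\ell(\lambda)}\Big\},\qquad\omega\ge\max\Big\{wr,\frac{r^2\nu^2}{\lambda^2}\Big\}.\tag{6}$$

*Let $a=\nabla f(u,\xi)$ and $U=\operatorname{hub}(\|a\|/\nu)$, and suppose that $\mathbb EU\le1/m$. Put $\gamma=\eta w/\lambda$ and*

$$g=\nabla f(x,\xi),\quad\Delta=g-a,\quad z=x-u,\quad h=\frac{\eta w}{\max\{\lambda,\|g\|\}},\quad A=\{\|a\|\le\nu\}.$$

*Thus $hg=\gamma\,\mathtt{clip}(g,\lambda)$. Define $P=h\langle\Delta,z\rangle\mathbf 1_A$ and $z'=z-hg+\gamma\nabla F(u)$. Then $0\le P/(2\omega)\le\eta$ and*

$$\frac{\|z'\|^2-\|z\|^2}{2\omega}\le-\frac P{2\omega}+Q$$

*for a random variable $Q$ with*

$$|Q|\le11\eta,\qquad\mathbb EQ\le\frac{11\eta}m,\qquad\mathbb EQ^2\le\frac{121\eta^2}m.\tag{7}$$

*Proof.* Write $v=\nabla F(u)=\mathbb Ea$ and $N=\max\{\lambda,\|g\|\}$. Splitting over $A$ and its complement gives

$$\|v\|\le\nu\big(\sqrt{\mathbb EU}+\mathbb EU\big)\le2\nu/\sqrt m.$$

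We bound $Y=\frac12(\|z'\|^2-\|z\|^2)=\langle\gamma v-hg,z\rangle+\frac12\|\gamma v-hg\|^2$.

**Case 1: $A$ holds.** Here $\|\Delta\|\le2N$, so $0\le P\le2\eta wr\le2\eta\omega$. Also $\ell(\|a\|+\|\Delta\|)\le\ell(3N)\le3N/w$. Lemma 1(ii) then gives

$$h^2\|\Delta\|^2\le6\eta P.\tag{8}$$

We have $-h\langle g,z\rangle=-P-\gamma\langle a,z\rangle+(\gamma-h)\langle a,z\rangle$. Since $\|g\|\le\lambda+\|\Delta\|$,

$$0\le\gamma-h=h(N-\lambda)/\lambda\le h\|\Delta\|/\lambda.$$

By (8), (6) and $\|a\|^2=\nu^2U$,

$$(\gamma-h)\langle a,z\rangle\le\sqrt{6\eta P}\,\frac{r\|a\|}\lambda\le\frac P4+6\eta\frac{r^2\|a\|^2}{\lambda^2}\le\frac P4+6\eta\omega U.$$

For the quadratic term, use $\gamma\nu\le\eta w$, $w^2\le\omega$ and $\eta\le1/36$:

$$\tfrac12\|\gamma v-h\Delta-ha\|^2\le9\eta P+\tfrac32\eta^2w^2\Big(U+\frac4m\Big)\le\frac P4+\eta\omega\Big(U+\frac1m\Big).$$

Together these give $Y\le-P/2+\gamma\langle v-a,z\rangle+7\eta\omega U+\eta\omega/m$.

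**Case 2: $A$ fails.** Here $P=0$ and $\|hg\|\le\eta w$. Hence

$$Y\le\gamma\langle v,z\rangle+\eta wr+\eta^2w^2(1+4/m)\le\gamma\langle v,z\rangle+2\eta\omega+\eta\omega/m.$$

In both cases the claimed inequality holds with

$$Q=\frac\gamma\omega\langle v-a\mathbf 1_A,z\rangle+7\eta\min\{U,1\}+\frac\eta m.$$

We have $\gamma r/\omega\le\eta/\nu$ and $\|v-\mathbb E[a\mathbf 1_A]\|\le\mathbb E[\|a\|\mathbf 1_{A^c}]\le\nu/m$. Thus $\mathbb EQ\le9\eta/m$. Finally,

$$|Q|\le\eta\Big(\frac3{\sqrt m}+8\sqrt{\min\{U,1\}}\Big).$$

This gives the first bound in (7) directly and the third by Minkowski's inequality. ∎

**Lemma 3** (Stability). *Let $(\Phi_k)$ be an adapted real process with $\Phi_0\le0$. Let $\varepsilon_k\ge0$ be deterministic with $\sum_k\varepsilon_k\le1/4$. Suppose that, whenever $\Phi_k\le1$,*

$$\Phi_{k+1}\le\Phi_k-D_k+Q_k+\varepsilon_k,$$

*where $D_k,Q_k$ are determined by $\xi_0,\dots,\xi_k$, $0\le D_k\le\eta$, and $Q_k$ satisfies (7) with $\mathbb E_k$ in place of $\mathbb E$. Then, with probability at least $1-\delta/2$,*

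$$\max_{k\le K}\Phi_k\le1\qquad\text{and}\qquad\sum_{k<K}e^{\Phi_k}\,\mathbb E_kD_k\le11.$$

*Proof.* Let $W_k=\exp(\Phi_k-\sum_{j<k}\varepsilon_j)$ and $E_k=\{W_0,\dots,W_k\le2\}$. On $E_k$ we have $\Phi_k\le\ln2+1/4<1$. The inequality $e^t\le1+t+t^2$, valid for $t\le1$, then gives

$$W_{k+1}-W_k\le X_k:=W_k(Q_k'-D_k/2),\qquad Q_k'=Q_k+2Q_k^2.$$

Since $22\eta\le1$, we have $|Q_k'|\le22\eta$, $\mathbb E_kQ_k'\le22\eta/m$ and $\mathbb E_k(Q_k')^2\le484\eta^2/m$.

Let $\mu=1/(44\eta)$. On $E_k$ we have $\mu X_k\le1$ and

$$\mathbb E_k[\mu X_k]\le\frac1m-\frac\mu2W_k\mathbb E_kD_k,\qquad\mathbb E_k(\mu X_k)^2\le\frac2m+\frac\mu{44}W_k\mathbb E_kD_k.$$

Hence $\mathbb E_ke^{\mu X_k}\le\exp(3/m-\mu W_k\mathbb E_kD_k/4)$. The process

$$\exp\Big(\sum_{k<n}\mathbf 1_{E_k}\Big[\mu X_k+\frac\mu4W_k\mathbb E_kD_k-\frac3m\Big]\Big)$$

is therefore a nonnegative supermartingale starting at $1$. By Ville's maximal inequality, it stays below $e^\beta$ with probability at least $1-e^{-\beta}=1-\delta/2$. On that event, for all $n\le K$,

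$$\sum_{k<n}\mathbf 1_{E_k}\Big(X_k+\frac14W_k\mathbb E_kD_k\Big)\le\frac{4\beta}\mu<1.$$

By induction on $n$, each $E_n$ holds and $W_n+\frac14\sum_{k<n}W_k\mathbb E_kD_k\le2$. The claim follows from $e^{\Phi_k}\le e^{1/4}W_k$ and $8e^{1/4}<11$. ∎

### B.2 Proof of Theorem 1(a)

Put $w=1/(4L_1)$, so that $\gamma_k\lambda_k=\eta w$. Write $\lambda=32(\nu+L_0/L_1)$ and $\gamma=\eta w/\lambda$ for the parameters used when $k\ge K/2$. Since $\ell(\lambda_k)\le2L_1\lambda_k$, we have $w\le\lambda_k/\ell(\lambda_k)$.

**Part 1: Facts about the flow.** By Lemma 1(i), $\nabla F$ is locally Lipschitz. By convexity, $\|y(s)-x^*\|$ is nonincreasing, so the flow exists for all time. Let $v(s)=\nabla F(y(s))$ and $V(s)=\|v(s)\|$.

Apply Lemma 1(ii) with $u=y(s)$ and $x=y(s+t)$. Taking expectations and using the Cauchy–Schwarz inequality gives

$$\|v(s+t)-v(s)\|^2\le2\,\mathbb E\ell(\|a\|+\|\Delta\|)\cdot\langle v(s+t)-v(s),\,y(s+t)-y(s)\rangle.$$

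Divide by $t^2$ and let $t\to0$. Since $\mathbb E\|\Delta\|\to0$, for almost every $s$,

$$\|\dot v(s)\|^2\le-\mathbb E\ell(\|\nabla f(y(s),\xi)\|)\cdot(V^2)'(s).\tag{9}$$

In particular, $V$ is nonincreasing. The derivative of $s(F(y)-F^*)+\frac12\|y-x^*\|^2$ is at most $-sV^2$, so $\int_0^\infty sV^2ds\le R^2/2$. Monotonicity and integration by parts give

$$sV(s)\le R,\qquad-\int_0^\infty s^2(V^2)'\,ds\le R^2.\tag{10}$$

The flow has a cluster point $\bar x$, which is a minimizer because $V\to0$. By Fatou's lemma, $\mathbb E\|\nabla f(\bar x,\xi)\|^\alpha\le\sigma^\alpha$. For the pair $\bar x,x^*$, the nonnegative quantity $\langle\Delta,z\rangle$ has mean zero. Lemma 1(ii) then shows that $\Delta=0$ almost surely. Thus

$$\mathbb E\|\nabla f(x^*,\xi)\|^\alpha\le\sigma^\alpha.\tag{11}$$

By Lemma 1(i) and (11), $V(0)\le(L_0/L_1+\sigma)e^M\le\lambda e^M$.

**Part 2: The gradient on the flow stays below the threshold.** Write $V_k=V(s_k)$. Since $\lambda_0=\lambda me^M$, we have $\gamma_0V_0\le\eta w/m\le R/K$. By (3), $2\Lambda/K\le1$, so $\gamma_{k+1}-\gamma_k\le(4\Lambda/K)\gamma_k$. Summing gives

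$$\gamma_k\le\gamma_0+4\Lambda s_k/K.\tag{12}$$

By (10), $\gamma_kV_k\le5\Lambda R/K$. Equivalently, $V_k/\lambda_k\le4000M\Lambda/m$. Condition (3) now yields

$$V_k\le\frac{\lambda_k}{50\sqrt m},\qquad\sigma_1V_k\le\frac{\lambda_k}{50\,m^{1/\alpha}}.\tag{13}$$

Let $\nu_k=\lambda_k/4$. For $s,t\ge0$ we have $\operatorname{hub}(s+t)\le(2s)^2+(2t)^\alpha$. Assumption 3, (13) and $\sigma\le\lambda_km^{-1/\alpha}/32$ therefore give

$$\mathbb E\operatorname{hub}\Big(\frac{\|\nabla f(y(s_k),\xi)\|}{\nu_k}\Big)\le\Big(\frac{8V_k}{\lambda_k}\Big)^2+\Big(\frac{8(\sigma+\sigma_1V_k)}{\lambda_k}\Big)^\alpha\le\frac1m.\tag{14}$$

By (11), the same bound $1/m$ holds with $x^*$ in place of $y(s_k)$.

**Part 3: Discretization error.** Define the deterministic vectors $e_k=y(s_{k+1})-y(s_k)+\gamma_kv(s_k)$. For $s\ge s_k$, (13) gives

$$\mathbb E\ell(\|\nabla f(y(s),\xi)\|)\le L_0+L_1\big(\sigma+(1+\sigma_1)V_k\big)\le L_1\lambda_k/2.$$

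By the Cauchy–Schwarz inequality and (9),

$$\|e_k\|^2\le\gamma_k^3\int_{s_k}^{s_{k+1}}\|\dot v\|^2ds\le\frac\eta8\,\gamma_k^2\,(V_k^2-V_{k+1}^2).$$

By (12) and (10),

$$\sum_{k<K}\gamma_k^2(V_k^2-V_{k+1}^2)\le2\gamma_0^2V_0^2+\frac{32\Lambda^2R^2}{K^2}\le\frac{34\Lambda^2R^2}{K^2}.$$

One more application of Cauchy–Schwarz, with $K\ge m$ and (3), gives

$$\sum_{k<K}\|e_k\|\le\frac{\Lambda R}{\sqrt K}\le\frac1{32L_1}.\tag{15}$$

**Part 4: Tracking.** Let $r=1/(2L_1)$, $\omega=r^2/2$ and $\Phi_k=\|x_k-y(s_k)\|^2/r^2$. If $\Phi_k\le1$, then (6) holds with $(x,u,\nu,\lambda)=(x_k,y(s_k),\nu_k,\lambda_k)$. By (14), Lemma 2 applies.

In its notation, $x_{k+1}-y(s_{k+1})=z'-e_k$ and $\|z'\|\le r+2\eta w\le3r/2$. Since $\|e_k\|\le r$,

$$\Phi_{k+1}\le\|z'\|^2/r^2+\varepsilon_k,\qquad\varepsilon_k=4\|e_k\|/r.$$

By (15), $\sum_k\varepsilon_k\le1/4$. Lemma 3 with $D_k=P/(2\omega)$ shows that, with probability at least $1-\delta/2$, we have $\|x_k-y(s_k)\|\le r$ for all $k\le K$.

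**Part 5: Final bound.** Now take $u=x^*$, $r=2R$, $\omega=R^2$ and

$$\Phi_k=\frac{\|x_k-x^*\|^2-R^2}{2R^2}\ge-\frac12.$$

If $\Phi_k\le1$, then (6) holds again with $\nu_k$ and $\lambda_k$, because $w\le R/4$. Let $P_k$ be the corresponding variable of Lemma 2. By Lemma 3 with $\varepsilon_k=0$, with probability at least $1-\delta/2$,

$$\max_k\|x_k-x^*\|\le2R,\qquad\sum_{k<K}\mathbb E_kP_k\le22\sqrt e\,R^2\le37R^2.\tag{16}$$

Fix $k\ge K/2$, and suppose that $x_k$ is within $1/(2L_1)$ of $y(s_k)$ and within $2R$ of $x^*$. Let $g,a,a^*$ be the gradients of $f(\cdot,\xi_k)$ at $x_k$, $y(s_k)$, $x^*$. Put $Z=\max\{\|a\|,\|a^*\|\}$. Lemma 1(i) gives $\|g\|\le2\|a\|+\lambda/32$.

If $Z\le\lambda/4$, then $\|g\|\le\lambda$, so $\langle g-a^*,x_k-x^*\rangle=P_k/\gamma$. Otherwise $\|g-a^*\|\le4Z$. By (14) and its analogue at $x^*$, we have $\mathbb E_k[Z\mathbf 1_{\{Z>\lambda/4\}}]\le\lambda/(2m)$. Hence

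$$F(x_k)-F^*\le\mathbb E_k\langle g-a^*,x_k-x^*\rangle\le\frac{\mathbb E_kP_k}\gamma+\frac{4R\lambda}m.$$

Intersect the event of Part 4 with (16), and average over $K/2\le k<K$. Since $1/(K\gamma)=800L_1\lambda/m$ and $M\ge1$, the average is at most $CL_1R^2\lambda/m$. Jensen's inequality and the definition of $\lambda$ complete the proof. ∎

### B.3 Proof of Theorem 2(a)

The conditions on $\psi$ give $\operatorname{hub}(s/\nu)\le\psi(s)/\psi(\nu)$. Thus $\mathbb EU\le1/m$ for the anchor $u=x^*$. Write $S=S_\nu$ and $H=H_\nu$, and set

$$w=\frac{H(R)}{4S(R)},\qquad r=2R,\qquad\omega=4wR.$$

The stepsize in the theorem is then $\gamma=\eta w/\lambda$.

**Part 1: Checking (6).** Since $S'=\ell(S)$ is nondecreasing, $S$ is convex. Let $b=S/S'$. Its derivative

$$b'=1-\frac{\rho L_1S^\rho}{L_0+L_1S^\rho}$$

is nonnegative and nonincreasing. So $b$ is nondecreasing and concave, and $b(R/4)\ge b(R)/4$.

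Next, $H(t)=\int_0^tbS'\le b(t)S(t)$. This says that $HH''\le(H')^2$, so $\ln H$ is concave. Together with $H(R)\le RS(R)$, it also gives $4w\le\min\{R,b(R)\}$. Integrating the tangent bound $S(t)\ge S(R)(1-(R-t)/b(R))$ over the last $\min\{R,b(R)\}$ units of $[0,R]$ gives

$$w\ge\min\{R,b(R)\}/8.$$

By Jensen's inequality, $\lambda\ge3S(R/4)\ge3\nu$. Hence $\lambda/\ell(\lambda)\ge b(R/4)\ge w$. Since $(\ln S)'\ge1/b(R)$ on $[0,R]$,

$$\frac{\nu^2}{\lambda^2}\le\frac19e^{-R/(2b(R))}\le\frac19\min\Big\{1,\frac{b(R)}R\Big\}\le\frac wR.$$

Thus (6) holds whenever $\|x-x^*\|\le2R$.

**Part 2: The potential.** Let $t_k=\|x_k-x^*\|$ and $\Phi_k=(t_k^2-R^2)/(2\omega)$. If $\Phi_k\le1$, then $t_k^2\le3R^2$. Lemmas 2 and 3, with $D_k=P_k/(8wR)$ and $\varepsilon_k=0$, show that with probability at least $1-\delta/2$,

$$\max_k\Phi_k\le1,\qquad\sum_{k<K}e^{\Phi_k}\mathbb E_kD_k\le11.\tag{17}$$

Concavity of $\ln H$ gives $H(t)\le H(R)e^{(t-R)/(4w)}$ for all $t\ge0$. Moreover, $\Phi_k\ge(t_k-R)/(4w)$ and $\Phi_k\ge(R/2-R)/(4w)$. Therefore $H(\max\{t_k,R/2\})\le H(R)e^{\Phi_k}$. As $H(t)/t$ is nondecreasing,

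$$H(t_k)\le H(R)e^{\Phi_k},\qquad\max\Big\{\lambda,\frac{2H(t_k)}{t_k}\Big\}\le\frac{6H(R)}Re^{\Phi_k},\tag{18}$$

where $H(t)/t$ is read as $\nu$ at $t=0$.

**Part 3: Final bound.** Let $B_k$ be the quantity $B$ of Lemma 1 for $f(\cdot,\xi_k)$, $x=x_k$ and $u=x^*$. Then $\mathbb E_kB_k=F(x_k)-F^*$. In the notation of Lemma 2, there are three cases.

- If $A$ holds and $\|g\|\le\lambda$, then $B_k\le\langle\Delta,z\rangle=\lambda P_k/(\eta w)$.
- If $A$ holds and $\|g\|>\lambda$, then $\|\Delta\|\ge\|g\|/2$. Lemma 1(iv) gives $B_k\le\frac{2H(t_k)}{t_k}\cdot\frac{P_k}{\eta w}$.
- If $A$ fails, then Lemma 1(i) and (5) give $B_k\le(\|a\|/\nu)H(t_k)=UH(t_k)$.

By (18), whenever $\Phi_k\le1$,

$$F(x_k)-F^*\le\frac{48H(R)}\eta\,e^{\Phi_k}\mathbb E_kD_k+\frac{e\,H(R)}m.$$

Average over $k$, and use (17), $\eta K=m/200$ and Jensen's inequality. ∎

### B.4 Proofs of the Lower Bounds

Translate so that $x_0=0$, and let $p=1/(8m)$. The function $\phi$ is convex, nonnegative and nondecreasing, with $\phi''\le\ell(\phi')$ almost everywhere. For a unit vector $n$ and a real $c$, the loss $\phi(c+\langle n,x\rangle)$ therefore satisfies Assumptions 1 and 2. For $s,t\ge0$,

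$$\phi'(\tau(s))=s,\qquad\phi(\tau(s)+t)-\phi(\tau(s))=H_s(t),\qquad\phi(\tau(s))=\int_0^s\frac{t\,dt}{\ell(t)}\le\frac{s^2}{\ell(s)}.\tag{19}$$

Each construction uses two problems $F_\pm=(1-p)f_0+pf_\pm$. In each, the sampled loss is $f_0$ with probability $1-p$ and $f_\pm$ otherwise. The two problems are mirror images in the last coordinate.

All $K$ samples equal $f_0$ with probability

$$(1-p)^K\ge e^{-2pK}=(\delta/2)^{1/4}>2\delta.$$

On this event the output has the same law in both problems. Its last coordinate is then nonpositive with probability at least $1/2$, or nonnegative with probability at least $1/2$. By symmetry, it suffices to check that $F_+$ is admissible and to bound its gap from below at all points whose last coordinate is nonpositive.

**Proof of Theorem 1(b).** Write points as $x=(x_1,x_2)$. Choose $\theta\in(0,\pi/4)$ with $\sin\theta=8\ln M/M$, which is possible for $M\ge50$. Put

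$$n_\pm=(\sin\theta,\mp\cos\theta),\qquad\kappa=\frac{2p\nu}{R\sin\theta},$$

$$f_0(x)=\frac\kappa{2(1-p)}\Big[\big(\tfrac R2-x_1\big)_+^2+\big(|x_2|-\tfrac R2\big)_+^2\Big],\qquad f_\pm(x)=\phi\big(\tau(\nu)+\langle n_\pm,x\rangle\big).$$

Since $\kappa=L_1\nu/(32m\ln M)\le L_0/2$, the convex loss $f_0$ is $L_0$-smooth.

*The flow.* Consider the polygon

$$T=\{0\le x_1\le R/2,\ \ x_1\tan\theta\le x_2\le3R/4\}.$$

It contains the origin and lies in the ball of radius $R$. On $T$ we have $\langle n_+,x\rangle\le0$, so $\Pi:=p\|\nabla f_+(x)\|$ lies in $[0,p\nu]$. Also,

$$-\nabla F_+(x)=\Big(\kappa\big(\tfrac R2-x_1\big)-\Pi\sin\theta,\ \ \Pi\cos\theta-\kappa\big(x_2-\tfrac R2\big)_+\Big).$$

This field does not point out of $T$ on any side:

- On $x_1=0$, its first coordinate is at least $p\nu(1/\sin\theta-\sin\theta)\ge0$.
- On $x_1=R/2$, its first coordinate is $-\Pi\sin\theta\le0$.
- On $x_2=3R/4$, its second coordinate is at most $p\nu(\cos\theta-1/(2\sin\theta))\le0$.
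- On $\langle n_+,x\rangle=0$, we have $x_2\le R/2$ and $\Pi=p\nu$. Its inner product with $n_+$ is $\kappa(R/2-x_1)\sin\theta-p\nu\le0$.

The field is locally Lipschitz, so the flow stays in $T$. At a minimizer of $F_+$ over $T$, the negative gradient lies in both the tangent cone and the normal cone, so it vanishes. Hence $T$ contains a global minimizer.

*The noise.* On $T$ we have $\|\nabla f_+\|\le\nu$. We also have $\|\nabla f_0\|\le\kappa R=\nu/(4m\sin\theta)\le\nu$, because $m\ge M$. The central $\alpha$-th moment on $T$ is therefore at most

$$\big(p+(1-p)p^\alpha\big)(2\nu)^\alpha\le8p\nu^\alpha=\sigma^\alpha.$$

Thus Assumption 3 holds with $\sigma_1=0$.

*The gap.* We have $F_+^*\le F_+(R/2,R/2)\le p\phi(\tau(\nu))$. For $x_2\le0$, it follows that

$$F_+(x)-F_+^*\ge\chi(x_1):=\frac\kappa2\big(\tfrac R2-x_1\big)_+^2+p\big[\phi(\tau(\nu)+x_1\sin\theta)-\phi(\tau(\nu))\big].$$

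For $0\le x_1\le R/4$,

$$\chi(x_1)\ge\frac{\kappa R^2}{32}=\frac{p\nu RM}{128\ln M}.$$

The same bound holds for $x_1<0$, since $\chi$ is convex and $\chi'(0)\le0$. For $x_1\ge R/4$, (19) and (2) give the larger bound

$$\chi(x_1)\ge pH_\nu\Big(\frac{R\sin\theta}4\Big)\ge\frac{p\nu R\,(M^2-1)}M.$$

Substituting $p=1/(8m)$ and $\nu=\sigma m^{1/\alpha}$ proves the claim. ∎

**Proof of Theorem 2(b).** Let $\nu_0=p\nu'/(1-p)$. Then $\nu_0\le\nu'/(7m)$, so $\tau(\nu_0)\le\nu_0/L_0\le R/7$. On $\mathbb R$, define

$$f_0(x)=\phi\big(|x|-R+\tau(\nu_0)\big),\qquad f_\pm(x)=\phi\big(\tau(\nu')+R\mp x\big).$$

The loss $f_0$ vanishes near the origin, so it also satisfies Assumptions 1 and 2. Since $F_+'(R)=(1-p)\nu_0-p\nu'=0$, the point $x^*=R$ minimizes $F_+$. As $\psi(s)/s$ is nondecreasing,

$$\mathbb E\,\psi(|\nabla f(x^*,\xi)|)=(1-p)\psi(\nu_0)+p\psi(\nu')\le2p\psi(\nu')\le\frac14.\tag{20}$$

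For $x\le0$, convexity, (19) and $\phi(\tau(\nu_0))\le\nu_0\tau(\nu_0)$ give

$$F_+(x)-F_+^*\ge F_+(0)-F_+(R)\ge pH_{\nu'}(R)-\frac{p\nu'R}7\ge\frac67\,pH_{\nu'}(R)\ge\frac{H_{\nu'}(R)}{10m}.\qquad∎$$

### B.5 Proof of Corollary 1

(a) The inequality is Lemma 1(iii). The moment claim follows because $G^2/\ell(G)\ge G^{2-\rho}/(L_0+L_1)$ when $G\ge1$.

For the converse, take $f(x,Z)=\phi(\tau(\|Z\|)+\langle Z/\|Z\|,x\rangle)$, with $f(x,0)=0$. By (19) and (5),

$$0\le f(x,Z)\le\frac{\|Z\|^2}{\ell(\|Z\|)}+\max\{1,\|Z\|\}\,H_1(\|x\|),$$

which is integrable. The gradient at the origin is $Z$, and the origin is a minimizer because $\mathbb EZ=0$.

(b) and (c). Take $\psi(s)=s^2/(4\bar F\ell(s))$. By (a), every problem in the class satisfies Assumption 4. The hard problems of Theorem 2(b) are nonnegative, and they satisfy $F^*\le\bar F$ by (19) and (20). Both parts of Theorem 2 therefore hold for this class, with $\nu$ determined by $\nu^2=4m\bar F\ell(\nu)$. Up to absolute constants,

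$$\nu\asymp\sqrt{mL_0\bar F}+(mL_1\bar F)^{1/(2-\rho)}.$$

If $\rho<1$, then $\nu/m\to0$, so $\nu\le mL_0R$ for large $K$. From $S_\nu'=\ell(S_\nu)$ and $S_\nu(t)\le\nu+t\,\ell(S_\nu(t))$ we obtain

$$\max\big\{\nu,\,L_0t,\,((1-\rho)L_1t)^{\frac1{1-\rho}}\big\}\le S_\nu(t)\le\max\big\{3\nu,\,3L_0t,\,(3L_1t)^{\frac1{1-\rho}}\big\}.$$

Integrating over $[0,R]$ and dividing by $m$ proves (b).

If $\rho=1$, then $\nu\ge4mL_1\bar F$. Theorem 2(b) and (2) prove (c). ∎
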